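# Finding Sparse Regression Ensembles with a Nearly Optimal Number of Base Learner Calls in Every Bounded Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a base learner must be called to solve the linear program (LP) for regression ensembles. Hypotheses and targets take values in $[-1,1]$, and the hypothesis space is closed under negation but otherwise arbitrary. Let $S(\eta)$ be the number of terms that suffices to approximate any convex combination of hypotheses to accuracy $\eta$, on any sample, using only hypotheses that occur in it. An algorithm that builds its ensemble from returned hypotheses needs $S(3\eta)$ calls to be $\eta$-optimal on some subset of the space. We prove that this obstruction is essentially the only one. For every fixed tube parameter, an algorithm that knows nothing about the space finds an $\eta$-optimal ensemble with $O((1+S(c\eta))\log(2/\eta))$ calls, where $c>0$ is a constant. The upper bound extends to uniform regression and hard margin classification, with polylogarithmic losses in the accuracy. In particular, a base class of VC dimension $V$ can be boosted from edge $\gamma$ to a consistent weighted majority vote on $N$ patterns in $\gamma^{-2V/(V+1)}\,\mathrm{polylog}(N/\gamma)$ rounds. We count base learner calls and assume that the convex subproblems are solved exactly.

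**Keywords:** Ensemble Learning, Boosting, Regression, Sparseness, Oracle Complexity, Semi-Infinite Programming

## 1. Introduction

Boosting assembles a function

$$f_\alpha(x)=\sum_t\alpha_t h_t(x)$$

from hypotheses that a base learner supplies one at a time. Rätsch, Demiriz and Bennett (2002) posed the regression version as a semi-infinite LP, so that the hypothesis space $\mathcal H$ may be infinite. They proved that on $N$ patterns an optimal ensemble needs at most $N$ hypotheses. They observed that few iterations are needed in practice, and left open how the program is best solved.

Two quantities are involved. One is the size of the smallest good ensemble, and the other is the number of calls needed to find a good ensemble. The first depends strongly on $\mathcal H$. For classifiers of VC dimension $V$, about $\eta^{-2V/(V+1)}$ hypotheses give accuracy $\eta$. For Gaussian kernels of fixed width on a bounded domain, polylogarithmically many suffice.

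The constructions behind these numbers start from a good ensemble and thin it out, so they do not explain how to find one. The general bounds for finding one are of order $\eta^{-2}$ or $N\log(N/\eta)$, whatever the structure of $\mathcal H$.

We show that the two quantities nearly coincide in every bounded hypothesis space. If sparse ensembles exist for all subsets of $\mathcal H$ and all samples, then one fixed algorithm finds them, and the number of calls exceeds their size by only a logarithmic factor. For a fixed tube parameter, the accuracy changes by a constant factor. No assumption is made on noise or on the form of the hypotheses.

The algorithm adds a volumetric term to the entropy that underlies exponential barrier methods. This term is built from the algorithm's own past steps. A long run then produces a matrix with a large determinant, and such a determinant rules out sparse approximation.

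Section 2 reviews earlier bounds. Section 3 defines the problem and states the main result. Section 4 gives the algorithm and its analysis. Section 5 treats classification and particular hypothesis spaces. Table I lists the notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $n,N$ | index and number of patterns |
| $t,T$ | iteration and iteration limit |
| $\mathcal H,\mathcal F$ | hypothesis space and a finite subset |
| $\alpha,\lambda,\nu$ | hypothesis weights, penalty, tube parameter |
| $p,d$ | signed and nonnegative pattern weights |
| $\eta,S(\eta)$ | accuracy and sparseness function |
| $h\cdot p$ | the edge $\sum_n p_nh(x_n)$ |

## 2. Boosting-type Algorithms and Their Iteration Bounds

### 2.1. Classification

Entropy regularized boosting approximates the optimal soft margin within $\eta$ in $O(\eta^{-2}\log(2/\nu))$ iterations (Warmuth et al., 2008; Shalev-Shwartz & Singer, 2010). The exponent 2 cannot be improved for unrestricted hypothesis spaces (Freund, 1995; Klein & Young, 2015).

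Alon et al. (2021) use $\tilde O(1/\gamma)$ calls for base classes of bounded VC dimension. Their final classifier is not a weighted vote, so it does not solve the margin LP.

Matrix games can be solved faster with matrix–vector products on both sides (Kornowski & Shamir, 2024; Karmarkar et al., 2026). A base learner does not provide such products.

### 2.2. Regression

Makovoz (1996) bounded the size of good ensembles in terms of covering numbers. For the squared loss, Siegel and Xu (2022) and Li and Siegel (2024) showed that the orthogonal greedy algorithm converges at rates given by the metric entropy of the convex hull of $\mathcal H$. These are the closest positive results known to us. Their proofs use the smoothness of the loss, which the $\varepsilon$-insensitive loss lacks.

Vijaykumar (2022) derived lower bounds for Frank–Wolfe methods from metric entropy. Srebro and Sridharan (2012) bounded the oracle complexity of convex optimization from below by a fat-shattering dimension, and asked whether such bounds are tight in general. We know of no earlier upper bound that follows the sparseness of every hypothesis space for a nonsmooth loss.

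### 2.3. Borrowed Ideas

Our barrier is related to inscribed ellipsoid and volumetric methods (Tarasov et al., 1988; Vaidya, 1996), to their regularized form (Lee et al., 2015), and to confidence-weighted learning (Dredze et al., 2008). The Pythagorean inequality for relative entropy is used as in totally corrective boosting (Warmuth et al., 2006).

Determinants and volumes as hereditary obstructions come from discrepancy theory (Lovász et al., 1986; Dadush et al., 2018). The dyadic argument in Lemma 6 is that of Rademacher and Menshov.

## 3. Linear Programs and Sparseness

Throughout, $\mathcal H$ is a set of functions $\mathcal X\to[-1,1]$ that is closed under negation. The targets satisfy $|y_n|\le1$, and $\eta,\nu\in(0,1]$.

### 3.1. Primal and Dual Formulation

An ensemble is a finitely supported vector $\alpha\ge0$ indexed by $\mathcal H$. Divide the objective of Rätsch et al. (2002, problem (7)) by $C\nu$, and put $\lambda=1/(C\nu)$. The result is

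$$
\begin{aligned}
E(\alpha)&=\lambda\|\alpha\|_1+\min_{b\in\mathbb R,\ \varepsilon\ge0}\Big(\varepsilon+\frac1{\nu N}\sum_n\max\{0,|y_n-f_\alpha(x_n)-b|-\varepsilon\}\Big)\\
&=\lambda\|\alpha\|_1+\max_{p\in\mathcal P}\,(y-f_\alpha)\cdot p,
\end{aligned}\tag{1}
$$

where

$$\mathcal P=\Big\{p:\ \sum_np_n=0,\ \|p\|_1\le1,\ \|p\|_\infty\le\frac1{\nu N}\Big\}.$$

For $\nu=1$ the loss is the mean absolute error, and for $\nu\le1/N$ it is the maximum error. For finite $\mathcal F\subset\mathcal H$, LP duality gives

$$\min_{\operatorname{supp}\alpha\subset\mathcal F}E(\alpha)=\max\{y\cdot p:\ p\in\mathcal P,\ h\cdot p\le\lambda\ \text{ for all }h\in\mathcal F\}.\tag{2}$$

Given $p$, the base learner returns a maximizer of $h\cdot p$ over $\mathcal H$. We call $\alpha$ **$\eta$-optimal** if

$$E(\alpha)\le E(\alpha')+\eta(1+\|\alpha'\|_1)\quad\text{for every ensemble }\alpha'.$$

### 3.2. The Sparseness Function

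Let $S(\eta)$ be the least integer $k\ge0$ with the following property. For every finite $\mathcal F\subset\mathcal H$, every $f\in\operatorname{conv}\mathcal F$ and every finitely supported probability measure $\mu$ on $\mathcal X$, there are $b\in\mathbb R$ and $a\in\mathbb R^{\mathcal F}$ such that

$$|\operatorname{supp}a|\le k,\qquad\|a\|_1\le3,\qquad\Big\|f-b-\sum_{h\in\mathcal F}a_hh\Big\|_{L_1(\mu)}\le\eta .$$

The function $S$ is nonincreasing. Averaging $k$ independent draws from the weights of $f$ gives mean squared error at most $1/k$, so

$$S(\eta)\le\lceil\eta^{-2}\rceil.\tag{3}$$

The definition has to range over subsets. Passing from $\mathcal F$ to its convex hull makes single hypotheses sufficient, but the base learner may still return only elements of $\mathcal F$.

**Proposition 1 (Necessary number of calls).** *For every $\mathcal H$, $\nu$ and $\eta$, there are a finite symmetric subset of $\mathcal H$, a sample and a penalty for which every $\eta$-optimal ensemble has at least $S(3\eta)$ hypotheses. An algorithm that uses only returned hypotheses therefore needs at least $S(3\eta)$ calls on this instance.*

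*Proof.* We may assume $S(3\eta)\ge1$. Choose $\mathcal F,f,\mu$ for which $S(3\eta)-1$ terms do not give error $3\eta$. The least error is attained and is continuous in the weights of $\mu$, so these weights can be taken rational. Then $\mu$ is the empirical measure of a sample with repetitions.

Use the hypothesis space $\mathcal F\cup-\mathcal F$, the targets $y_n=f(x_n)$ and $\lambda=\eta$. Comparison with $f$ shows that an $\eta$-optimal $\alpha$ has $E(\alpha)\le3\eta$, and hence $\|\alpha\|_1\le3$. The set $\mathcal P$ for $\nu$ contains the one for $\nu=1$, so (1) also gives $\min_b\|f-b-f_\alpha\|_{L_1(\mu)}\le3\eta$. Thus $\alpha$ has at least $S(3\eta)$ terms. □

### 3.3. The Main Result

For $\kappa\ge4$ put

$$L=\ln\kappa,\qquad D=\ln(2L/\eta),\qquad\Lambda=\min\{\sqrt{\kappa L},\,LD\}.\tag{4}$$

**Theorem 2 (Sufficient number of calls).** *There are absolute constants $c_0,c_1>0$ and a deterministic algorithm with the following property. For every $\mathcal H$, every sample and every $\lambda>0$, it returns an $\eta$-optimal ensemble of returned hypotheses after at most*

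$$c_1\big(1+S(c_0\eta/\Lambda)\big)\,D\tag{5}$$

*calls, where $\kappa=4\min\{1/\nu,N\}$. It accesses $\mathcal H$ only through the base learner and does not know $S$.*

For fixed $\nu$, the factor $\Lambda$ is bounded and $D=O(\log(2/\eta))$. The bound is then independent of $N$. It matches Proposition 1 up to one logarithm and a constant factor in the accuracy. For arbitrary $\nu$, both $\Lambda$ and $D$ are polylogarithmic in $N/\eta$.

## 4. A Volumetric Barrier Algorithm

### 4.1. Reduction to a Cutting Problem

Let $K$ be a known closed convex set of probability vectors in $\mathbb R^M$. Assume that $K$ contains the uniform vector, and that $d_m\le\kappa/M$ for all $d\in K$ and all $m$.

Each coordinate $m$ carries a point $x_m\in\mathcal X$ and a sign $\sigma_m$. Write $\tilde h=(\sigma_mh(x_m))_m$, and fix one further vector $g_0\in[-1,1]^M$.

A **cut oracle** answers $d\in K$ with a pair $(g,r)$ such that

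$$g\in\{\tilde h:h\in\mathcal H\}\cup\{g_0\},\qquad g\cdot d\ge r .$$

The slack of the $i$-th cut is $s_i(d)=r_i-g_i\cdot d$. A list of cuts is **complete** if no $d\in K$ has $s_i(d)\ge\eta$ for all $i$.

**Theorem 3 (Number of cuts).** *For every cut oracle, Algorithm 1 below returns a complete list after a number of calls bounded by (5).*

*Proof of Theorem 2 from Theorem 3.* Take $M=2N$ and list each pattern once with each sign. Let $K$ consist of the probability vectors $(d^+,d^-)$ with entries at most $\kappa/(2N)$ and $p=d^+-d^-\in\mathcal P$. Every $p\in\mathcal P$ arises in this way: add $(1-\|p\|_1)/(2N)$ to each entry of its positive and negative parts. Put $g_0=(-y,y)$.

At a query $p$, call the base learner to obtain $h$.

- If $h\cdot p\ge\lambda+\eta$, return the cut with slack $\lambda+\eta-h\cdot p'$ at $p'$.
- Otherwise return the cut with slack $y\cdot(p'-p)$ at $p'$.

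When the list is complete, solve (2) on the collected hypotheses, obtaining $\hat\alpha$ and $\hat p$. Every cut of the first kind has slack at least $\eta$ at $\hat p$. So some cut of the second kind, made at a query $p$, has a smaller slack. This means

$$E(\hat\alpha)=y\cdot\hat p<y\cdot p+\eta.$$

All edges at that query are below $\lambda+\eta$. By (1), every ensemble $\alpha'$ therefore satisfies $E(\alpha')\ge y\cdot p-\eta\|\alpha'\|_1$. Hence $\hat\alpha$ is $\eta$-optimal. □

### 4.2. The Barrier

Let $B$ be a positive definite $t\times t$ matrix, let $s>0$ and $w\ge0$ be vectors, and put $W=\operatorname{diag}(w)$. Define

$$F(w;s,B)=\ln\det(I+BW)-\sum_iw_is_i^2,\qquad J(s;B)=\max_{w\ge0}F(w;s,B).$$

Since $\det(I+BW)=\det B\,\det(B^{-1}+W)$, the function $F$ is strictly concave in $w$. It tends to $-\infty$ as $\|w\|\to\infty$, so the maximizer is unique. By Danskin's theorem, $J$ is continuously differentiable in $s$. At the maximizer,

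$$\frac{\partial J}{\partial s_i}=-2w_is_i,\qquad w_i\big[(B^{-1}+W)^{-1}\big]_{ii}=w_is_i^2.\tag{6}$$

The choice $w=e_i/s_i^2$ shows that $J\to\infty$ as $s_i\to0$.

**Lemma 4 (Properties of the barrier).**

*(i) Suppose the leading $t\times t$ block of a positive definite $B'$ dominates $B$ in the semidefinite order, and $s'$ extends $s$. Then padding $w$ with zeros gives $F(w;s',B')\ge F(w;s,B)$.*

*(ii) If $B\succeq\eta^2I$ and all $s_i\ge\eta$, then $J(s;B)\le\ln\det(B/\eta^2)$.*

*(iii) Let $w$ be the maximizer at $s$, let $s'>0$, and put*

$$v=s-s',\qquad w_i'=\frac{w_is_i^2}{s_i'^2+e^{-2}v_i^2}.$$

*Then*

$$F(w';s',B)\ge J(s;B)+\nabla J(s;B)\cdot(s'-s)+e^{-2}\sum_iw_i'v_i^2 .$$

*In particular, $J$ is convex in $s$.*

*Proof.* Part (i) follows from $\det(I+BW)=\det(I+W^{1/2}BW^{1/2})$. For (ii), use $B^{-1}\preceq\eta^{-2}I$ to get

$$\det(I+BW)\le\det(B/\eta^2)\prod_i(1+\eta^2w_i)\le\det(B/\eta^2)\,e^{\sum_iw_is_i^2}.$$

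For (iii), we first note that

$$(1+z)^2+e^{-2}z^2\le e^{2z}\qquad(z\ge-1).\tag{7}$$

Indeed, $e^z-1-z=z^2\int_0^1(1-u)e^{uz}\,du\ge z^2/e$, and $e^z+1+z\ge1/e$. Multiplying these two inequalities gives (7).

The map $\xi\mapsto\ln\det(I+B\operatorname{diag}(w_ie^{\xi_i}))$ is convex, because expansion in principal minors writes it as the logarithm of a nonnegative combination of exponentials of linear forms. By (6), its gradient at zero is $(w_is_i^2)_i$.

Put $z_i=s_i'/s_i-1$. Then $w_i'=w_ie^{\xi_i}$ with $\xi_i=-\ln((1+z_i)^2+e^{-2}z_i^2)$, and $\xi_i\ge-2z_i$ by (7). Hence

$$\ln\det(I+BW')\ge\ln\det(I+BW)-2\sum_iw_is_i^2z_i .$$

By (6), the last term, including its sign, is $\nabla J(s;B)\cdot(s'-s)$. It remains to subtract the identity

$$\sum_iw_i's_i'^2=\sum_iw_is_i^2-e^{-2}\sum_iw_i'v_i^2.\qquad\square$$

### 4.3. The Algorithm and Its Progress

Let $R(d)=\sum_md_m\ln(Md_m)$, so that $0\le R\le L$ on $K$. Let $G_t$ be the matrix with rows $g_1,\dots,g_t$.

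---

**Algorithm 1** The Volumetric-Barrier algorithm

**argument:** set $K$, bound $\kappa$, accuracy $\eta$, cut oracle
**returns:** a complete list of cuts

For $T=1,2,4,\dots$, discard all cuts, set $A=T/(60L)$, and let $d_0$ be uniform. For $t=1,\dots,T$:

1. Call the oracle at $d_{t-1}$ to obtain $(g_t,r_t)$.
2. If cuts $1,\dots,t$ are complete, return them.
3. Set $B_t=\eta^2I+\sum_{\tau<t}(G_t\Delta_\tau)(G_t\Delta_\tau)^\top$.
4. Let $d_t$ minimize $\Phi_t(d)=A\,R(d)+J(s_1(d),\dots,s_t(d);B_t)$ over the points of $K$ with positive slacks.
5. Set $\Delta_t=d_t-d_{t-1}$.

---

Step 4 is a convex program. Its domain is nonempty by step 2, and its minimum is attained because $J$ diverges when a slack vanishes. The minimizer has positive entries. Otherwise a small move toward the uniform vector would lower $\Phi_t$, since $R$ would have slope $-\infty$ in that direction.

Fix a value of $T$ whose run does not return. Define

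$$\varphi_t=\Phi_t(d_t),\qquad\Gamma_t=(g_i\cdot\Delta_\tau)_{i,\tau\le t},\qquad\psi_t=\ln\det(I+\Gamma_t\Gamma_t^\top/\eta^2),$$

with $\Phi_0=AR$ and $\varphi_0=\psi_0=0$. Square roots of vectors are taken entrywise.

**Lemma 5 (Progress).** *For $0\le\tau<t\le T$,*

$$A\,\|\sqrt{d_t}-\sqrt{d_\tau}\|_2^2\le\varphi_t-\varphi_\tau,\tag{8}$$

$$\varphi_t\le AL+\ln\det(B_t/\eta^2)\le AL+\psi_t,\tag{9}$$

$$\varphi_t+\psi_t\ge t/30.\tag{10}$$

*Proof.* Apply Lemma 4(iii) with $B=B_\tau$. Take for $s$ and $s'$ the first $\tau$ slacks at $d_\tau$ and at $d_t$, and let $w'$ be the resulting weights. First-order optimality of $d_\tau$ gives

$$A\nabla R(d_\tau)\cdot(d_t-d_\tau)+\nabla J(s;B_\tau)\cdot(s'-s)\ge0.$$

The Bregman divergence of $R$ is the relative entropy $\mathrm{KL}$. The leading block of $B_t$ dominates $B_\tau$, so Lemma 4(i) applies as well. With $w'$ padded by zeros and $s(d_t)$ denoting all $t$ slacks, we obtain

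$$AR(d_t)+F(w';s(d_t),B_t)\ge\varphi_\tau+A\,\mathrm{KL}(d_t\|d_\tau)+e^{-2}\sum_{i\le\tau}w_i'(s_i-s_i')^2.\tag{11}$$

The left side is at most $\varphi_t$, and $\mathrm{KL}(d\|d')\ge\|\sqrt d-\sqrt{d'}\|_2^2$. This proves (8).

The list is not complete, so some point of $K$ has all slacks at least $\eta$. Evaluating $\Phi_t$ there and using Lemma 4(ii) gives (9).

For (10), take $\tau=t-1$ and put

$$v=G_t\Delta_t,\qquad a=\sum_{i<t}w_i'v_i^2,\qquad\beta=v^\top B_t^{-1}v .$$

The new cut has $s_t(d_{t-1})\le0$, so $0<s_t(d_t)\le|v_t|$. By the Cauchy–Schwarz inequality,

$$\big[(B_t^{-1}+W')^{-1}\big]_{tt}\ge\frac{v_t^2}{v^\top(B_t^{-1}+W')v}=\frac{v_t^2}{a+\beta}.$$

Raising the $t$-th weight from $0$ to $1/v_t^2$ therefore changes $F$ by at least $\ln(1+1/(a+\beta))-1$. We may also leave that weight at zero. So (11) gives

$$\varphi_t-\varphi_{t-1}\ge e^{-2}a+\max\Big\{0,\ \ln\Big(1+\frac1{a+\beta}\Big)-1\Big\}.$$

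The leading $(t-1)\times(t-1)$ block of $B_t$ is $\eta^2I+\Gamma_{t-1}\Gamma_{t-1}^\top$. Its Schur complement is at least $\eta^2$, because $B_t\succeq\eta^2I$. Also $\eta^2I+\Gamma_t\Gamma_t^\top=B_t+vv^\top$. Hence

$$\psi_t-\psi_{t-1}\ge\ln(1+\beta).$$

Both increments are nonnegative, and there are three cases.

- If $a\ge1/4$, then $\varphi$ grows by at least $e^{-2}/4$.
- If $\beta\ge1/4$, then $\psi$ grows by at least $\ln(5/4)$.
- Otherwise $\varphi$ grows by at least $\ln3-1$.

Each of these numbers exceeds $1/30$, which proves (10). □

Inequality (8) holds for all pairs of times, not only consecutive ones. This lets us control all steps by a single measure on the sample.

**Lemma 6 (Size of the steps).** *Suppose $t\le T$ and $\varphi_t\le2AL$. Put $\rho_m=(\sum_{\tau\le t}\Delta_{\tau,m}^2)^{1/2}$. Then*

$$\sum_m\rho_m\le\Lambda_T:=\min\{\sqrt{8\kappa L},\ 7L\log_2(2T)\}.$$

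*Proof.* Let $\bar d_m=\max_{0\le\tau\le t}d_{\tau,m}$. Then

$$\Delta_{\tau,m}^2\le4\bar d_m\big(\sqrt{d_{\tau,m}}-\sqrt{d_{\tau-1,m}}\big)^2.$$

By (8), the squared increments of $\sqrt{d_\tau}$ over any family of nonoverlapping time intervals in $[0,t]$ sum to at most $2L$. The Cauchy–Schwarz inequality now gives

$$\sum_m\rho_m\le2\sqrt{2L}\,\|\bar d\|_1^{1/2}.$$

Since $\|\bar d\|_1\le\kappa$, the first bound follows.

For the second, let $\ell=\lfloor\log_2T\rfloor+1$. Every interval $[0,\tau]$ splits into dyadic intervals, with at most one at each of $\ell$ scales. Thus $\max_\tau(\sqrt{d_{\tau,m}}-\sqrt{d_{0,m}})^2$ is at most $\ell$ times the sum of the squared increments of coordinate $m$ over all dyadic intervals in $[0,t]$.

After summing over $m$, each scale contributes at most $2L$ to that sum. The triangle inequality gives $\|\bar d\|_1^{1/2}\le1+\ell\sqrt{2L}$. Hence $\sum_m\rho_m\le2\sqrt{2L}+4\ell L\le7\ell L$. □

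### 4.4. Sparseness Bounds the Determinant

We use two classical facts from convex geometry (see Schneider, 2014). First, a zonotope $Z=\sum_m[-z_m,z_m]$ in $\mathbb R^k$ has volume

$$\operatorname{vol}Z=2^k\sum_{|U|=k}|\det(z_m)_{m\in U}|.$$

Second, the Blaschke–Santaló inequality states that an origin-symmetric convex body and its polar satisfy $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\omega_k^2$. Here $\omega_k=\pi^{k/2}/(k/2)!$ is the volume of the Euclidean unit ball, and $k!\,\omega_k^2\le(2\pi)^k$.

**Lemma 7 (Determinant bound).** *Let $\Gamma=(\tilde h_i\cdot\Delta_\tau)$ have at most $T$ rows and $T$ columns, where $h_i\in\mathcal H$ and $\Delta_\tau\in\mathbb R^M$. Put $\rho_m=(\sum_\tau\Delta_{\tau,m}^2)^{1/2}$ and $\rho=\sum_m\rho_m$. If $0<\zeta\le1$ and $j:=1+S(\zeta)\le T$, then*

$$\ln\det(I+\Gamma^\top\Gamma/\eta^2)\le4j\ln(12T^2/\zeta)+4\pi\zeta\rho T/\eta .$$

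*Proof.* Put $Q=(12T^2/\zeta)^{2j}$. We show that every $k\times k$ submatrix $\Gamma'$ satisfies

$$|\det\Gamma'|\le Q\,(2\pi\zeta\rho)^k.\tag{12}$$

Assume $\det\Gamma'\ne0$, and relabel its hypotheses as $h_1,\dots,h_k$. Let $\mu$ give mass $\rho_m/\rho$ to $x_m$. For $a\in\mathbb R^k$ write $f_a=\sum_ia_ih_i$.

*A large zonotope.* Let $z_m=\rho_m(\tilde h_{1,m},\dots,\tilde h_{k,m})$ and $Z=\sum_m[-z_m,z_m]$. Expand $\det\Gamma'$ by the Cauchy–Binet formula. By Hadamard's inequality, the minor of $(\Delta_{\tau,m})$ on a coordinate set $U$ is at most $\prod_{m\in U}\rho_m$ in absolute value. Therefore

$$\operatorname{vol}Z\ge2^k|\det\Gamma'|.$$

The support function of $Z$ at $a$ is $\rho\|f_a\|_{L_1(\mu)}$. So $\{a:\|f_a\|_{L_1(\mu)}\le1\}=\rho Z^\circ$.

*A small cover.* If $\|a\|_1\le1$, then $f_a\in\operatorname{conv}\{\pm h_i\}$. It is thus within $\zeta$, in $L_1(\mu)$, of a function $b+\sum_{l=1}^ja_l'h_{i_l}$ with $\|a'\|_1\le3$. Necessarily $|b|\le5$.

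Label $a$ by the indices $i_l$, the integers $\lfloor ja_l'/\zeta\rfloor$ and the integer $\lfloor b/\zeta\rfloor$. There are at most $(8kj/\zeta)^j(12/\zeta)\le Q$ labels. Two vectors with the same label give functions at distance at most $4\zeta$. Hence $Q$ translates of $4\zeta\rho Z^\circ$ cover the $\ell_1$ unit ball.

Comparing volumes, we find

$$\frac{2^k}{k!}\le Q(4\zeta\rho)^k\operatorname{vol}Z^\circ\le Q(4\zeta\rho)^k\frac{\omega_k^2}{2^k|\det\Gamma'|},$$

which gives (12).

Finally put $\theta=2\pi\zeta\rho/\eta$. Summing over all square submatrices, including the empty one,

$$\det(I+\Gamma^\top\Gamma/\eta^2)=\sum_k\ \sum_{\Gamma'\text{ of order }k}\frac{(\det\Gamma')^2}{\eta^{2k}}\le Q^2\sum_k\binom Tk^2\theta^{2k}\le Q^2(1+\theta)^{2T}.$$

Taking logarithms proves the lemma. □

### 4.5. Proof of Theorem 3

We claim that the run with limit $T$ returns whenever some $\zeta>0$ satisfies

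$$\zeta\le\frac{\eta}{3100\,\Lambda_T},\qquad T>1440\,j\ln(12T^2/\zeta),\qquad\text{where }j=1+S(\zeta).\tag{13}$$

Suppose it does not. Since $AL=T/60$, (9) and (10) give $\psi_T\ge T/120$. Let $t$ be the first time with $\psi_t\ge T/120$.

All entries of $\Gamma_t$ are at most 2 in absolute value, so the last diagonal entry of $B_t$ is at most $\eta^2+4T$. Using (13),

$$\ln\det(B_t/\eta^2)\le\psi_{t-1}+\ln(1+4T/\eta^2)\le T/60.$$

By (9) we have $\varphi_t\le2AL$. Lemma 6 then gives $\sum_m\rho_m\le\Lambda_T$.

Split the rows of $\Gamma_t$ into those that come from $g_0$ and the rest. The first group has rank at most one and squared Frobenius norm at most $4T^2$. Lemma 7 applies to the second group. For positive semidefinite $X$ and $Y$ we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Consequently

$$
\begin{aligned}
\frac T{120}\le\psi_t&\le\ln(1+4T^2/\eta^2)+4j\ln(12T^2/\zeta)+\frac{4\pi T}{3100}\\
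&\le6j\ln(12T^2/\zeta)+\frac T{240}.
\end{aligned}
$$

This contradicts (13) and proves the claim.

It remains to find a suitable $T$. Put $T_1=(c_2L/\eta)^3$ for a constant $c_2\ge2$, and let $\zeta=\eta/(3100\Lambda_{T_1})$. Write $c_3=1+\ln c_2$. With absolute implied constants,

$$\Lambda_{T_1}=O(c_3\Lambda),\qquad\ln(2/\zeta)=O(c_3D).$$

By (3), $j\le\zeta^{-2}+2$. So the least power of two $T$ that satisfies the second inequality in (13) obeys

$$T=O(j\ln(2/\zeta))=O(c_3\,jD)=O(c_3^3L^2D^3/\eta^2).$$

Since $D^3=O(L/\eta)$, a sufficiently large absolute $c_2$ ensures $T\le T_1$. Then $\Lambda_T\le\Lambda_{T_1}$, and the first inequality in (13) holds too.

All runs up to this one make fewer than $2T=O(jD)$ calls in total. As $\zeta\ge c_0\eta/\Lambda$ for an absolute $c_0>0$, this is the bound (5). □

## 5. Choice of Hypothesis Space and Base Learner

### 5.1. Approximate and Weak Base Learners

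Exact maximization is not essential. Suppose that, whenever some edge exceeds $\lambda$, the learner attains a fraction $\delta\in(0,1]$ of the largest corrected edge $h\cdot p-\lambda$. This is the condition of Rätsch et al. (2002, (21)).

Run the reduction of Section 4.1 with $\delta\eta$ in place of $\eta$. Cuts of the second kind then occur only when all edges are below $\lambda+\eta$. So Theorem 2 holds with $\delta\eta$ in place of $\eta$ in the bound.

For classification, let $y_n\in\{\pm1\}$, and let $K_\nu$ be the set of probability vectors with entries at most $1/(\nu N)$. The soft margin of a convex combination $f$ is $\min_{d\in K_\nu}\sum_nd_ny_nf(x_n)$. For $\nu=1/N$ it is the smallest margin.

**Corollary 8 (Margins).** *Suppose that for each $d\in K_\nu$ the base learner returns some $h\in\mathcal H$ with $\sum_nd_ny_nh(x_n)\ge\gamma$. Then a convex combination with soft margin at least $\gamma-\eta$ can be found within the number of calls in (5), with $\kappa=4\min\{1/\nu,N\}$. The value of $\gamma$ need not be known.*

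*Proof.* Apply Theorem 3 with $K=K_\nu$ and $\sigma_n=y_n$. Answer $d$ with the cut $(\tilde h,\tilde h\cdot d)$. Completeness implies $\max_i\tilde h_i\cdot d>\gamma-\eta$ for every $d\in K_\nu$. The minimax theorem gives the combination. □

### 5.2. Classification Functions and Active Kernels

The following estimates are standard in substance. We include the arguments because $S$ requires the approximation to stay within $\mathcal F$. Part (i) is due to Makovoz (1996).

**Proposition 9 (Sparseness of common spaces).**

*(i) Let $a\ge1$ and $v>0$. Suppose that for all $\mu$ and all $r\in(0,1]$, at most $(a/r)^v$ balls of radius $r$ in $L_2(\mu)$ cover $\mathcal H$. Then $S(\eta)\le2\lceil(a/\eta)^{2v/(v+2)}\rceil$.*

*(ii) If $\mathcal H$ is $\pm1$-valued with VC dimension $V\ge1$, then $S(\eta)=O(\eta^{-2V/(V+1)})$ with an absolute constant.*

*(iii) Let $\mathcal X=[-1,1]^q$, and let $\mathcal H$ consist of the functions $\pm\exp(-\|x-z\|^2/\sigma^2)$ with arbitrary centers $z\in\mathbb R^q$. For fixed $q$ and $\sigma$, $S(\eta)=O(\log^q(2/\eta))$.*

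*Proof.* (i) Split $\mathcal F$ into at most $k$ cells, each inside a ball of radius $r=ak^{-1/v}$. If $r>1$, one cell suffices. Suppose $f$ puts weight $u_l$ on cell $l$. Replace that part of $f$ by $u_l$ times the mean of $\lceil ku_l\rceil$ independent draws from the cell, made according to the weights of $f$.

The result is a convex combination of at most $2k$ elements of $\mathcal F$. Its expected squared $L_2(\mu)$ error is at most $\sum_lu_lr^2/k=r^2/k$. Take $k=\lceil(a/\eta)^{2v/(v+2)}\rceil$.

(ii) Haussler (1995) showed that a subset of $\mathcal H$ with pairwise disagreement probabilities at least $u$ has at most $e(V+1)(2e/u)^V$ elements. So (i) applies with $v=2V$ and $a=4e$.

(iii) Each one-dimensional factor is entire, and is bounded on every horizontal strip uniformly in its center. Hence every hypothesis is uniformly within $\eta/2$ of a polynomial of degree $O(\log(2/\eta))$ in each variable. These polynomials lie in a space of dimension $k=O(\log^q(2/\eta))$.

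By Carathéodory's theorem, any convex combination can be reduced to $k+1$ of its terms without changing the corresponding combination of polynomials. The function itself changes by at most $\eta$. □

**Corollary 10 (Iteration bounds).** *For fixed $\nu$, an $\eta$-optimal regression ensemble can be found with*

- *$O(\eta^{-2V/(V+1)}\log(2/\eta))$ calls for classification functions of VC dimension $V$, and*
- *$O(\log^{q+1}(2/\eta))$ calls for the Gaussian kernels of Proposition 9(iii).*

*For classification functions of VC dimension $V$ and any learner with edge at least $\gamma$ on every weighting, a weighted majority vote with smallest margin at least $\gamma/2$ can be found with*

$$O\Big(\gamma^{-2V/(V+1)}\,\ln^2(4N)\,\ln^3\frac{4\ln(4N)}{\gamma}\Big)$$

*calls, given $\gamma$.*

*Proof.* Insert Proposition 9 into Theorem 2 and Corollary 8. For the last statement take $\nu=1/N$ and $\eta=\gamma/2$, and use $1\le\Lambda\le LD$. □

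## 6. Conclusion

For the regression LP with a fixed tube parameter, the cost of finding a good ensemble is governed by the size that such an ensemble must have. This holds in every bounded symmetric hypothesis space, finite or infinite, up to one logarithm and a constant factor in the accuracy. One algorithm attains the bound without knowing the space. The same algorithm brings margin boosting below the exponent 2 for every base class of finite VC dimension, while still producing a weighted vote.

The comparison is a worst case over subsets of $\mathcal H$, samples and penalties. An individual instance may admit a much smaller ensemble than $S$ indicates. For classification we have proved only the upper bound. We have not determined which logarithmic factors are necessary, and we have not analyzed or tested the algorithm with inexact solutions of its convex subproblems.
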